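# Minimax Optimal Stream Estimation under Dynamic Personalized $w$-Event Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract** Personalized $w$-event privacy lets each user of a data stream choose a window and a privacy budget, and revise both over time. Du et al. (2026) gave mechanisms for publishing histograms in this model. Their error bounds either grow exponentially with the number of publications or contain an uncontrolled data-dependent term, and their dynamic bounds need periodic requirements. We determine the minimax squared error, up to universal constants, for streams whose counts change at most $s\ge2$ times per shortest window. The rate is explicit. It holds for any number of users, any dimension and any schedule of requirements, provided that windows are bounded, forward budgets are at most 1, and each requirement is known when its window opens. One online mechanism, Dynamic Personalized Epoch Tracking (DPET), attains the rate without knowing $s$ or the future requirements. On an arbitrary stream it pays in addition only a constant times the best approximation error. The lower bound holds for each schedule separately, even against mechanisms that see the whole stream and schedule in advance.

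**Keywords** Differential privacy · Stream data · Event privacy · Personalized privacy · Minimax error

## 1 Introduction

A service that publishes live location counts must protect each user's recent movements. Under $w$-event privacy [3], any $w$ consecutive reports are protected with one budget. Du et al. [1, 2] let the window and the budget depend on the user and on time. They proposed the mechanisms PBD and PBA for fixed requirements, and DPBD and DPBA for dynamic ones.

Suppose user $i$ has window $w_i$ and budget $\mathcal E_i$. Let $W$ be the shortest window, and let $\epsilon_L$ and $\epsilon_R$ be the least and greatest values of $\mathcal E_i/w_i$. For $s$ publications per $W$ slots, the per-coordinate error bound for PBD [1, Theorem 4], in the form derived in its proof, contains the term

$$\min\Big\{\frac{32(4^s-1)}{3s\,\epsilon_L^2},\ Z+\frac{32(4^s-1)}{3s\,\epsilon_R^2}\Big\}.\tag{1}$$

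Here $Z=(n-n_A)(n-n_A+\frac14)$, and $n_A$ of the $n$ users attain $\epsilon_R$. The bound for DPBD is also exponential. Those for PBA and DPBA include the error at slots where publication is suspended, which is left unbounded. No lower bound is given.

**Example 1.** Drivers report one of $d$ locations, and each protects every $W$ consecutive slots with budget 1. On irregular occasions, $k$ of them switch to a much smaller budget. This schedule is not periodic, so the utility theorems of [1] do not apply. If the counts change $s$ times per window, the rate found below is $O(ds^2)$ at ordinary slots. It is $O(ds^2+k^2)$ at slots inside the stricter windows, however small their budgets are.

*Challenges.* Finding the optimal error raises three difficulties.

(1) **Several Thresholds.** The mechanisms of [1] reduce all budgets to one threshold per release. A histogram has large and small entries, and these call for different thresholds.

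(2) **Requirements That Arrive Online.** A strict requirement can arrive at any slot and force a recalibration. Users with older requirements must not pay in full for every recalibration.

(3) **Overlapping Windows.** A mechanism can spend a user's whole budget on a few slots and ignore that user elsewhere. A lower bound therefore cannot be proved slot by slot.

*Contributions.* Let $\bar\epsilon_{i,t}$ be the least ratio of budget to length among the windows of user $i$ that contain slot $t$. We show that the minimax long-run squared error is, up to universal constants, the time average of

$$\Psi_t(s)=\sum_{m=1}^d\ \min_{b\ge0}\Big(b\ln\frac{ed}{m}+\frac1m\,\#\big\{i:\ b\,W\bar\epsilon_{i,t}<s\big\}\Big)^2.\tag{2}$$

- In Section 4 we give a multi-threshold histogram estimator, and a rule for renewing its output under personalized budgets.
- In Section 5 we give DPET and prove its privacy and error bounds (Theorems 1 and 2). For fixed requirements, the factor $4^s/s$ in (1) becomes $(s/W)^2\le1$ (Corollary 1).
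- In Section 6 we prove the matching lower bound for every schedule (Theorem 3) and deduce the minimax rate (Theorem 4).

The results are theoretical. The constants are large and have not been optimized, and we report no experiments.

## 2 Related Work

We discuss streams first and heterogeneous budgets second. Table 1 lists the closest results.

**Table 1.** Error guarantees under personalized $w$-event privacy.

| Method | Requirements analyzed | Upper bound | Matching lower bound |
|---|---|---|---|
| PBD [1, 2] | fixed | exponential in $s$ | no |
| PBA [1, 2] | fixed | has an uncontrolled term | no |
| DPBD [1] | periodic | exponential in $s$ | no |
| DPBA [1] | periodic | has an uncontrolled term | no |
| DPET | any announced schedule | (2), at most quadratic in $s$ | yes |

### 2.1 Data Stream Estimation under Differential Privacy

**Central Model.** Kellaris et al. [3] introduced $w$-event privacy, along with the budget distribution and absorption methods that [1] extends. Li et al. [4], OptStream [5] and SPAS [6] select publication times with variants of the sparse vector technique. Henzinger et al. [7] use that technique to bound the maximum error of a continually released count in terms of how much the stream changes. Asi et al. [8] apply it to cumulative loss in online learning. These works give all users the same requirement. Our renewal rule also monitors a cumulative loss, but it randomizes the threshold multiplicatively.

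**Local Model.** LDP-IDS [9] and its personalized extension PLDP-IDS [10] do without a trusted curator. Their guarantees concern that different model.

### 2.2 Personalized and Heterogeneous Differential Privacy

Jorgensen et al. [11] introduced thresholding and sampling for personalized budgets, and Sun et al. [12] developed personalized truncation. Chaudhuri and Courtade [13] study minimax frequency estimation in the maximum norm. Cyffers and Ziani [14] compare a single threshold with affine estimators of a mean. All four treat a single release. We know of no published lower bound for personalized or time-varying windows.

Several of our tools are borrowed. Taking a maximum of downward-shifted noisy truncations is the idea of R2T [15], and penalties of the form $\ln(ed/m)$ are standard in sparse estimation [16]. Charging a slot the least budget-to-length ratio among its windows appears in the dissimilarity step of DPBD [1]. Our lower bound combines packing [17] with the good-$\lambda$ method of Burkholder and Gundy [18]. We adapt to $s$ with Hedge [19].

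## 3 Problem Settings

Throughout, $C$ and $c$ are positive universal constants, $\|\cdot\|$ is the Euclidean norm, and $\wedge$ is the entrywise minimum.

### 3.1 Data Stream

At slot $t\ge1$, user $i\in[n]$ holds a row $x_{i,t}\in\mathbb R^d$, which is zero or a standard unit vector. The count is $c_t=\sum_ix_{i,t}$. A trusted curator sees the rows of slot $t$ and then publishes $r_t\in\mathbb R^d$.

### 3.2 Differential Privacy

The *privacy loss* between two inputs is at most $\eta$ if the probabilities of every output event under them are within a factor $e^\eta$. We use three standard facts [20]. Laplace noise of scale $b$ on a vector that changes by at most $\Delta$ in $\ell_1$ has loss at most $\Delta/b$. Losses add under adaptive composition. Post-processing does not increase loss.

### 3.3 Personalized Privacy Requirement

**Definition 1** (Requirement). A requirement is a triple $(i,I,\mathcal E)$, where the window $I$ is an interval of slots and $0<\mathcal E<\infty$. A mechanism satisfies it if the loss is at most $\mathcal E$ between any two streams that differ only in the rows of user $i$ during $I$.

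A *schedule* is a set of requirements, finitely many of which contain any given slot. As in [1], each user has a *forward* requirement starting at every slot, and may have *backward* requirements ending there. Fixed requirements are the case $(i,[t,t+w_i-1],\mathcal E_i)$ for all $i,t$. Satisfying the backward and forward requirements at a slot implies the guarantee $\mathcal E_B+\mathcal E_F$ of [1, Definition 9], by changing the two windows in turn.

Window lengths lie between $W$ and $w_{\max}$, after discarding any backward requirement that another requirement implies. The schedule is public. Neither it nor the stream depends on the releases.

**Definition 2** (Announced schedule). A schedule is announced if the curator learns each requirement by the first slot of its window.

Fixed and forward requirements are always announced. So are backward requirements that follow a known periodic pattern. Section 5.2 discusses the others.

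The *share* of user $i$ at slot $t$ is
$$\bar\epsilon_{i,t}=\min\{\mathcal E/|I|:\ (i,I,\mathcal E)\text{ is in the schedule and }t\in I\}.$$
For an announced schedule, the vector $\bar\epsilon_t$ is known at slot $t$.

### 3.4 Problem Definition

**Definition 3** ($s$-step sequence). For $s\in[W]$, a sequence $(g_t)$ is $s$-step if any $W$ consecutive slots include at most $s$ slots $t\ge2$ with $g_t\ne g_{t-1}$. A stream is $s$-step if its counts are.

Individual users may move arbitrarily in such a stream, and every stream is $W$-step. The goal is to satisfy the schedule while minimizing
$$\mathrm{Err}_T=\mathbb E\sum_{t\le T}\|r_t-c_t\|^2.$$
For a general stream, the approximation error is
$$A_T(s)=\min_{g\ s\text{-step}}\ \sum_{t\le T}\|c_t-g_t\|^2.$$

## 4 Personalized Epoch Tracking Mechanism

This section treats at most $W$ consecutive slots, with the budgets supplied from outside. Section 5 derives those budgets from the schedule.

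### 4.1 Reporting Errors

For $\epsilon\in(0,\infty]^n$ and $b\ge0$, let $N_\epsilon(b)=\#\{i:b\epsilon_i<1\}$, where infinite entries are never counted. This is the number of users for whom noise of scale $b$ is too small. Put $L_m=\ln(ed/m)$ and
$$\psi_m(\epsilon)=\min_{b\ge0}\Big(bL_m+\frac{N_\epsilon(b)}m\Big),\qquad \Psi(\epsilon)=\sum_{m=1}^d\psi_m(\epsilon)^2,\qquad \rho=\sqrt\Psi.$$
The minimum is attained at $0$ or at some $1/\epsilon_i$. The rate (2) is $\Psi_t(s)=\Psi(W\bar\epsilon_t/s)$.

**Lemma 1.**

(a) $\psi_m$ is nonincreasing in $m$ and in each $\epsilon_i$. Also $\psi_m\le n/m$ and $\Psi\le2n^2$.

(b) $\rho(\epsilon/\lambda)\le\lambda\rho(\epsilon)$ for $\lambda\ge1$.

(c) $\rho(\epsilon\wedge\epsilon')\le\rho(\epsilon)+\rho(\epsilon')$.

(d) If $\beta\ge\rho(\epsilon)$, then $N_\epsilon(\beta)\le\beta$.

(e) $\Psi(\epsilon)\le10db^2+4N_\epsilon(b)^2$ for every $b\ge0$.

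*Proof.* Monotonicity is immediate, and $b=0$ gives the rest of (a). Part (b) follows from $N_{\epsilon/\lambda}(\lambda b)=N_\epsilon(b)$. For (c), the inequality $N_{\epsilon\wedge\epsilon'}(b+b')\le N_\epsilon(b)+N_{\epsilon'}(b')$ gives $\psi_m(\epsilon\wedge\epsilon')\le\psi_m(\epsilon)+\psi_m(\epsilon')$, and the triangle inequality finishes the argument. For (d), a minimizer $b$ for $\psi_1$ has $b\le\beta$ and $N_\epsilon(b)\le\beta$. For (e), use $\sum_mL_m^2\le d\int_0^1(1-\ln x)^2dx=5d$ and $\sum_m m^{-2}\le2$. ∎

**Example 2.** Let $n=d$ and $\epsilon_i=i/d$. Then $N_\epsilon(b)\le d/b$, so $\psi_m^2\le4dL_m/m$ and $\Psi\le4d\ln^2(ed)$. The single-threshold bound in (e) is $\Omega(d^{3/2})$ for every $b$, as one sees by comparing $b$ with $d^{1/4}$.

### 4.2 Multi-Threshold Estimation

Let $\mathcal D=\{1,2,4,\dots\}\cap[d]$.

**Algorithm 1: Multi-Threshold Estimation (MTE).** The input is a finite budget vector $\epsilon$ and rows $x_i\in\mathbb R_{\ge0}^d$ with $\|x_i\|_1\le1$.

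1. For each $m\in\mathcal D$, round a minimizer for $\psi_m(\epsilon)$ up to an integer power of two, and call it $b_m$. Zero stays zero.
2. For each distinct value $b$ among the $b_m$, let $Y_b=\sum_{i:b\epsilon_i\ge1}x_i$ plus independent $\mathrm{Lap}(4b)$ noise in each coordinate. In particular, $Y_0=0$.
3. Return $z$, where $z(j)=\max_{m\in\mathcal D}\big(Y_{b_m}(j)-4b_mL_m\big)$.

**Lemma 2.** Changing row $i$ causes loss at most $\epsilon_i$, and $\mathbb E\|z-\sum_ix_i\|^2\le900\,\Psi(\epsilon)$.

*Proof.* Row $i$ enters only at distinct powers of two $b\ge1/\epsilon_i$. Each costs $2/(4b)$, and these costs sum to at most $\epsilon_i$.

Write $\mu=\sum_ix_i$ and $Y_{b_m}=\mu-\Delta_m+\xi_m$, where $\xi_m$ is the noise. Then $\Delta_m\ge0$, $\|\Delta_m\|_1\le m\psi_m$ and $b_mL_m\le2\psi_m$.

For overestimates, use $\mathbb E(\mathrm{Lap}(\lambda)-\lambda L)_+^2=\lambda^2e^{-L}$. It gives
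$$\sum_j\mathbb E(z(j)-\mu(j))_+^2\le\sum_{m\in\mathcal D}16\,d\,b_m^2e^{-L_m}\le24\sum_{m\in\mathcal D}m\psi_m^2.$$

For underestimates, assign coordinate $j$ to the largest $m\in\mathcal D$ with $\Delta_m(j)\le\psi_m$. The value $m=1$ always qualifies. At most $2m$ coordinates are assigned to $m$, because either $d<2m$ or each of them has $\Delta_{2m}(j)>\psi_{2m}$. For each such coordinate,
$$\mathbb E(\mu(j)-z(j))_+^2\le\mathbb E(9\psi_m-\xi_m(j))^2\le209\,\psi_m^2.$$
The total error is at most $442\sum_{m\in\mathcal D}m\psi_m^2$. By monotonicity, $\sum_{m\in\mathcal D}m\psi_m^2\le2\Psi$. ∎

### 4.3 Personalized Epoch Tracking

Within an epoch, the mechanism publishes increasingly precise estimates of the running mean. It abandons the epoch when the accumulated error crosses a random threshold.

**Algorithm 2: Personalized Epoch Tracking, $\mathrm{PET}(\sigma,\beta)$.** The parameters are an integer $1\le\sigma\le2W$ and $\beta>0$. A run lasts at most $W$ slots. Each slot $t$ supplies a public finite vector $\epsilon_t$ with $\rho(\epsilon_t)\le\beta$. Set
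$$\ell=\lceil W/\sigma\rceil,\qquad\gamma_j=(1+j/\sigma)^2,\qquad Q_j=10^6\gamma_j^2\beta^2\ell.$$
Epoch $0$ starts at the first slot. When epoch $j$ starts, at slot $\tau_j$, set $H=0$ and draw $\theta_j\ge0$ with $\Pr[\theta_j\ge x]=(1+x)^{-2}$. For ages $a=1,\dots,\ell$, with $t=\tau_j+a-1$:

1. If $a\in\{1,2,4,\dots\}$, let $z$ be the output of MTE on the rows $\frac1a\sum_{u=\tau_j}^tx_{i,u}$ with budgets $(a/\ell)^{1/3}\epsilon_t/\gamma_j$.
2. Let $y_t=\sum_{i:\beta\epsilon_{i,t}\ge1}x_{i,t}$. Add $h_t=\|y_t-z\|^2+\gamma_j^2\beta^2$ to $H$.
3. If $H>\theta_jQ_j$, raise an *alarm*: end the epoch and start epoch $j+1$ at the same slot. Otherwise publish $r_t=z$.

After $\ell$ publications, the next epoch starts at the next slot.

### 4.4 Analyses

**Privacy Analysis.** One user changes each increment $h_t$ by a bounded factor. As a result, the cost of an epoch does not depend on its length.

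**Lemma 3.** Suppose two inputs differ only in the rows of user $i$ at slots $t\ge u$, and $\epsilon_{i,t}\le\eta$ at all those slots. Then the loss of PET is at most $26\sigma\eta$.

*Proof.* See Appendix 8.1.1. ∎

**Utility Analysis.** PET competes with every sequence that has few changes.

**Lemma 4.** PET almost surely uses finitely many epochs. For every sequence $g$ with at most $\sigma$ changes during the run,
$$\mathbb E\sum_t\|r_t-c_t\|^2\le C\Big(\sum_t\|c_t-g_t\|^2+W\beta^2\Big).$$

*Proof.* See Appendix 8.2.1. ∎

## 5 Dynamic Personalized Epoch Tracking Mechanism

### 5.1 Solution for Announced Schedules

Divide time into blocks $B_k=\{(k-1)W+1,\dots,kW\}$. When new requirements raise the error level within a block, DPET restarts PET and halves the budgets inherited from earlier slots. The level rises by a factor of at least four at each restart. This makes both the privacy costs and the errors geometric series.

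Let $\Sigma=\{1,2,4,\dots,2^{\lceil\log_2W\rceil}\}$. For $\sigma\in\Sigma$, put
$$v_t^\sigma=\frac{W\bar\epsilon_t}{168\,\sigma},\qquad v^{k,\sigma}=\bigwedge_{t\in B_k}v_t^\sigma,\qquad\rho_{k,\sigma}=\rho(v^{k,\sigma}).$$
For a sequence $y$, let $F_{k,\sigma}(y)$ be the minimum of $\big(\frac1W\sum_{t\in B_k}\|y_t-g_t\|^2\big)^{1/2}$ over sequences $g$ with at most $\sigma$ changes in $B_k$.

**Algorithm 3: DPET on block $B_k$.**

1. Draw $\sigma\in\Sigma$ with probability proportional to $\exp\big(-\sum_{k'<k}\hat\Lambda_{k'}(\sigma)/(3n^2)\big)$, using the scores from step 3 of earlier blocks.
2. At each $t\in B_k$, let $\beta_t$ be the least integer power of four that is at least $\rho\big(\bigwedge_{u\in B_k,\,u\le t}v_u^\sigma\big)$.
   - At the first slot, set $\epsilon_t=v_t^\sigma$ and open a *stage*.
   - At a later slot with $\beta_t=\beta_{t-1}$, set $\epsilon_t=\epsilon_{t-1}\wedge v_t^\sigma$.
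   - At a later slot with $\beta_t>\beta_{t-1}$, set $\epsilon_t=(\epsilon_{t-1}/2)\wedge v_t^\sigma$ and open a new stage.

   Each stage publishes through a fresh run of $\mathrm{PET}(\sigma,2\beta_t)$ with budgets $\epsilon_t$.
3. After the block, score every $\sigma\in\Sigma$. Let $y$ be the count sequence of the users with $\rho_{k,\sigma}v_i^{k,\sigma}\ge1$. Let $\hat F$ be $F_{k,\sigma}(y)+\mathrm{Lap}(\rho_{k,\sigma})$, clipped to $[0,n]$. Set $\hat\Lambda_k(\sigma)=\hat F^2+\rho_{k,\sigma}^2$.

The calls to PET are valid, that is, $\rho(\epsilon_t)\le2\beta_t$. This is clear in the first stage. In a later stage, let $\epsilon'$ be the last vector of the preceding stage. By induction, $\rho(\epsilon')\le\beta_t/2$. Since $\epsilon_t\ge(\epsilon'/2)\wedge\bigwedge_{u\in B_k,\,u\le t}v_u^\sigma$, Lemma 1(a)–(c) gives $\rho(\epsilon_t)\le\beta_t+\beta_t$.

### 5.2 Analysis

**Time Cost Analysis.** Given the shares, the expected work per block is polynomial in $n$, $d$ and $W$. Each epoch publishes at its first slot with probability at least $1/2$ (Appendix 8.2.1), and $F_{k,\sigma}$ is computed by dynamic programming.

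**Privacy Analysis.**

**Theorem 1.** Suppose two streams differ only in the rows of user $i$ during an interval $I$. The loss of DPET is at most $\frac W3\sum_k\bar\epsilon_{i,u_k}$, where $k$ ranges over the blocks that meet $I$ and $u_k=\min(I\cap B_k)$. In particular, DPET satisfies every requirement of an announced schedule.

*Proof.* See Appendix 8.1.2. ∎

**Discussion on Late Requirements.** No useful mechanism can honor every backward requirement revealed after its window has opened, because the budget may be arbitrarily small and earlier releases cannot be withdrawn. In [1], an infeasible request is rejected or relaxed. Theorem 1 bounds the loss on every interval, so the same policy is available here. Our optimality claims concern announced schedules.

**Utility Analysis.**

**Theorem 2.** For every announced schedule, every stream, every multiple $T$ of $W$ and every $s\in[W]$, DPET satisfies
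$$\mathrm{Err}_T\le C\Big(A_T(s)+\sum_{t\le T+W}\Psi_t(s)+Wn^2\ln|\Sigma|\Big).$$
If $s$ is known and step 1 always takes the $\sigma\in\Sigma$ with $s\le\sigma<2s$, the last term can be omitted.

*Proof.* See Appendix 8.2.2. ∎

**Corollary 1.** For fixed requirements and an $s$-step stream, DPET satisfies
$$\limsup_{T\to\infty}\frac{\mathrm{Err}_T}{dT}\le C\min\Big\{\frac{(s/W)^2}{\epsilon_L^2},\ \frac Zd+\frac{(s/W)^2}{\epsilon_R^2}\Big\}.$$
For a general stream, add $C\limsup_TA_T(s)/(dT)$.

*Proof.* Apply Lemma 1(e) with $b=s/(W\epsilon_L)$, where $N(b)=0$, and with $b=s/(W\epsilon_R)$, where $N(b)=n-n_A$. ∎

**Discussion on the Hypothesis.** The bound (1) assumes that PBD itself makes at most $s$ fresh publications per $W$ slots. The output of such a run is an $s$-step sequence, so $A_T(s)$ is at most the error of that run. Thus the approximation term in Theorem 2 never exceeds the error of a run covered by (1).

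## 6 Lower Bound

The shares spread each budget evenly over its window and take no account of the other users. The next theorem shows that coordination between users, or knowledge of the future, improves the long-run worst-case error by at most a constant factor.

**Theorem 3.** Fix a schedule whose forward budgets are at most 1. Let $2\le s\le W$, or $s=W=1$. For every $T$ and every mechanism that satisfies the schedule, some $s$-step stream has
$$\mathrm{Err}_T\ge c\sum_{t\le T-w_{\max}}\Psi_t(s).$$
This holds even if the mechanism reads the whole stream and schedule before publishing.

*Proof.* See Appendix 8.3. ∎

Define $\mathrm{Risk}_s(\mathcal M)=\limsup_T\sup\mathrm{Err}_T/T$, where the supremum is over $s$-step streams. Define $\bar\Psi(s)=\limsup_T\frac1T\sum_{t\le T}\Psi_t(s)$.

**Theorem 4** (Minimax rate). For every announced schedule with forward budgets at most 1, and simultaneously for all $s$ as in Theorem 3,
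$$c\,\bar\Psi(s)\le\inf_{\mathcal M}\mathrm{Risk}_s(\mathcal M)\le\mathrm{Risk}_s(\mathrm{DPET})\le C\,\bar\Psi(s).$$
The infimum is over all mechanisms, online or offline, that satisfy the schedule.

*Proof.* Divide the bounds of Theorems 2 and 3 by $T$. Since $\Psi_t(s)\le2n^2$, the boundary terms vanish in the limit. ∎

Taking $s=W$ gives the minimax rate with no restriction on the stream.

## 7 Conclusion

For announced schedules, the optimal squared error under dynamic personalized $w$-event privacy is the time average of (2), up to universal constants. One online mechanism attains it for all admissible $s$. It remains open to obtain practical constants, and to find the rate for streams that change much less often than once per shortest window.

## 8 Appendix

In analyzing PET, we let each epoch draw at its start all the estimates it would compute if it never raised an alarm. The stream and the budgets are fixed, so this does not change the law of the releases.

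### 8.1 Proof for Privacy Analysis

#### 8.1.1 Proof for Lemma 3

Reveal each epoch's estimates and its alarm slot, if any. The releases are a function of this transcript. Condition on the transcript before epoch $j$, which fixes $\tau_j$.

We have
$$\sum_{a\in\{1,2,4,\dots\},\ a\le\ell}(a/\ell)^{1/3}\le\frac1{1-2^{-1/3}}<5.\tag{3}$$
Estimates made before slot $u$ are unaffected by the change. By Lemma 2 and (3), the others have total loss at most $5\eta/\gamma_j$.

Now fix the estimates. If the two inputs give the same sequence $y$, the alarm slot has the same law under both. Otherwise $\beta\epsilon_{i,t}\ge1$ for some $t\ge u$, so $1/\beta\le\eta$.

Each $\|y_t-z\|$ changes by at most 2, and $x\mapsto\ln(x^2+b^2)$ is $(1/b)$-Lipschitz. Hence each $h_t$ changes by a factor within $e^{\pm\kappa}$, where $\kappa=2/(\gamma_j\beta)\le2\eta/\gamma_j$. Let $H_t$ be the partial sums of the $h_t$. The probability of an alarm at $t$ is
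$$\Pr[H_{t-1}\le\theta_jQ_j<H_t]=\frac{h_t}{Q_j}\int_0^1 2\Big(1+\frac{H_{t-1}+xh_t}{Q_j}\Big)^{-3}dx.$$
This changes by a factor of at most $e^{4\kappa}$. The probability of no alarm is $(1+H_{\rm end}/Q_j)^{-2}$, which changes by a factor of at most $e^{2\kappa}$.

Epoch $j$ therefore has loss at most $13\eta/\gamma_j$. The lemma follows by composition, since $\sum_j1/\gamma_j\le1+\sigma\le2\sigma$. ∎

#### 8.1.2 Proof for Theorem 1

Reveal also the scores and the chosen values of $\sigma$. Given the earlier transcript, a block disjoint from $I$ has zero loss. Consider a block $B_k$ that meets $I$.

Stages that end before $u_k$ have zero loss. Number the other stages $p=0,1,\dots$. At slots $t\ge u_k$ in stage $p$, we have $\epsilon_{i,t}\le2^{-p}v^\sigma_{i,u_k}$. By Lemma 3, the stages have total loss at most
$$52\,\sigma\,v_{i,u_k}^\sigma=\tfrac{52}{168}W\bar\epsilon_{i,u_k}.$$

The function $F_{k,\sigma}$ is a distance to a set, divided by $\sqrt W$, so one user changes it by at most 2. User $i$ enters it only if $1/\rho_{k,\sigma}\le v_i^{k,\sigma}\le v_{i,u_k}^\sigma$. Hence the scores have total loss at most
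$$\sum_{\sigma\in\Sigma}2v_{i,u_k}^\sigma\le\tfrac4{168}W\bar\epsilon_{i,u_k}.$$

The block thus has loss at most $W\bar\epsilon_{i,u_k}/3$. If $(i,I,\mathcal E)$ is a requirement, then $\bar\epsilon_{i,u_k}\le\mathcal E/|I|$, and $I$ meets at most $|I|/W+2\le3|I|/W$ blocks. The total loss is then at most $\mathcal E$. ∎

### 8.2 Proof for Utility Analysis

#### 8.2.1 Proof for Lemma 4

**Error of an epoch.** Lemma 1(d) gives $\|y_t-c_t\|\le\beta$, so every publication has $\|r_t-c_t\|^2\le2h_t$. The publications of epoch $j$ therefore have total error at most $2\theta_jQ_j$. Since $\mathbb E\theta_j=1$ and $\theta_j$ is independent of whether epoch $j$ starts,
$$\mathbb E\sum_t\|r_t-c_t\|^2\le2\sum_jQ_j\Pr[\text{epoch }j\text{ starts}].\tag{4}$$

**Lucky epochs.** Within epoch $j$, let $z_t$ be the estimate in force at slot $t$, and let $\mu_t$ be the mean of counts that it estimates. Let $D_j=\sum_t\|z_t-\mu_t\|^2$, summed over the slots the epoch would cover without an alarm. An estimate made at age $a$ is used for at most $a$ slots. By Lemma 2, Lemma 1(b) and (3),
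$$\mathbb E[D_j\mid\text{earlier epochs}]\le\sum_{a}900\,a\,\gamma_j^2(\ell/a)^{2/3}\beta^2\le4500\,\gamma_j^2\beta^2\ell,$$
where $a$ ranges over the powers of two up to $\ell$.

Call the epoch *lucky* if $D_j\le18000\,\gamma_j^2\beta^2\ell$ and $\theta_j\ge1/8$. Given the earlier epochs, this has probability at least $\frac34\cdot\frac{64}{81}>\frac12$.

Suppose a lucky epoch raises an alarm, necessarily at slot $\tau_{j+1}$. Splitting $y_t-z_t$ at $c_t$ and $\mu_t$ gives
$$\frac{Q_j}8<3\sum_{t=\tau_j}^{\tau_{j+1}}\|c_t-\mu_t\|^2+54004\,\gamma_j^2\beta^2\ell.$$
The last term is at most $Q_j/16$, so
$$\sum_{t=\tau_j}^{\tau_{j+1}}\|c_t-\mu_t\|^2>Q_j/48.\tag{5}$$
As $\mu_{\tau_j}=c_{\tau_j}$, this forces $\tau_{j+1}>\tau_j$. Every lucky epoch therefore publishes, and the number of epochs is almost surely finite.

**Charging alarms.** Suppose in addition that $g$ is constant on $[\tau_j,\tau_{j+1}]$. Let $f_a=\|c_t-g_t\|$ at age $a$. The mean $\mu_t$ covers more than the first $a/2$ slots of the epoch, so $\|\mu_t-g_t\|\le\frac2a\sum_{a'\le a}f_{a'}$. Hardy's inequality states that
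$$\sum_a\Big(\frac1a\sum_{a'\le a}f_{a'}\Big)^2\le4\sum_af_a^2.$$
With the triangle inequality, it bounds the left side of (5) by $25\sum_af_a^2$. Thus $Q_j\le1200\sum_af_a^2$.

Each slot lies in at most two intervals $[\tau_j,\tau_{j+1}]$ with $\tau_j<\tau_{j+1}$. The $Q_j$ of these epochs therefore sum to at most $2400A$, where $A=\sum_t\|c_t-g_t\|^2$.

There are at most $3\sigma$ other lucky epochs. At most $\sigma$ raise an alarm with a change of $g$ in $(\tau_j,\tau_{j+1}]$, at most $W/\ell\le\sigma$ complete $\ell$ publications, and one is the last.

**Summation.** Fix $J_0\ge1$. Let $J$ be the smaller of $J_0$ and the number of epochs, and let $G=\sum_{j<J}Q_j$. Each epoch is conditionally lucky with probability at least $1/2$, so
$$\mathbb EG\le2\big(2400A+3\sigma\,\mathbb EQ_{J-1}\big).$$
For $j<J$ we have $Q_j/Q_{J-1}\ge((j+1)/J)^4$, whence $G\ge JQ_{J-1}/5$. Treating $J\ge60\sigma$ and $J<60\sigma$ separately gives
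$$3\sigma Q_{J-1}\le G/4+3\sigma Q_{60\sigma}.$$
Since $G$ is bounded, we may rearrange to get $\mathbb EG\le9600A+12\sigma Q_{60\sigma}$. Finally, $\sigma\ell\le3W$ gives $\sigma Q_{60\sigma}\le CW\beta^2$. Let $J_0\to\infty$ and apply (4). ∎

#### 8.2.2 Proof for Theorem 2

**One block.** Put $\Lambda_k(\sigma)=F_{k,\sigma}(c)^2+\rho_{k,\sigma}^2$, where $c$ here denotes the count sequence. Suppose block $k$ uses $\sigma$. Apply Lemma 4 in each stage, with the sequence $g$ that attains $F_{k,\sigma}(c)$. The levels of the stages are distinct powers of four below $4\rho_{k,\sigma}$. Hence the expected error of the block is at most $CW\Lambda_k(\sigma)$.

**Comparison with the rate.** Take $s\le\sigma<2s$. An $s$-step sequence has at most $\sigma$ changes in a block, so
$$W\sum_{k\le T/W}F_{k,\sigma}(c)^2\le A_T(s).$$
Fix $t\in B_k$. A window of length at least $W$ that meets $B_k$ contains one of $t-W$, $t$, $t+W$. Thus $v^{k,\sigma}\ge v_{t-W}^\sigma\wedge v_t^\sigma\wedge v_{t+W}^\sigma$, where nonpositive indices are omitted. By Lemma 1(a)–(c),
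$$\rho_{k,\sigma}^2\le3\cdot336^2\big(\Psi_{t-W}(s)+\Psi_t(s)+\Psi_{t+W}(s)\big).$$
Summing over $t\le T$ gives
$$W\sum_{k\le T/W}\Lambda_k(\sigma)\le A_T(s)+C\sum_{t\le T+W}\Psi_t(s).\tag{6}$$
This proves the claim for known $s$.

**Unknown $s$.** By Lemma 1(d), the sequence $y$ in step 3 has $\|y_t-c_t\|\le\rho_{k,\sigma}$. Since $F_{k,\sigma}(c)\in[0,n]$, clipping does not increase the error, and $\mathbb E(\hat F-F_{k,\sigma}(c))^2\le3\rho_{k,\sigma}^2$. It follows that
$$\Lambda_k(\sigma)/7\le\mathbb E\hat\Lambda_k(\sigma)\le7\Lambda_k(\sigma),\qquad0\le\hat\Lambda_k(\sigma)\le3n^2.$$

Let $p_k$ be the distribution in step 1. For losses in $[0,1]$ and weights $e^{-\text{cumulative loss}}$, Hedge has total loss at most $(L^*+\ln|\Sigma|)/(1-e^{-1})$, where $L^*$ is the total loss of any one candidate [19, Theorem 2]. The scores of block $k$ are independent of $p_k$. So, for every $\sigma\in\Sigma$,
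$$\mathbb E\sum_k\langle p_k,\Lambda_k\rangle\le7\,\mathbb E\sum_k\langle p_k,\hat\Lambda_k\rangle\le98\sum_k\Lambda_k(\sigma)+42n^2\ln|\Sigma|.$$
Combine this with the one-block bound and (6). ∎

### 8.3 Proof for the Lower Bound

We may assume $T>w_{\max}$. Let $R$ be the largest value of $\mathrm{Err}_T$ over $s$-step streams, and write $r=(r_1,\dots,r_T)$.

Put $\ell=\lceil W/s\rceil$, so that $\ell\le2W/s$ and $2\ell-1\le W$. Divide the first $M\ell$ slots into $M=\lfloor T/\ell\rfloor$ *cells* of length $\ell$. A stream that is constant on each cell and zero afterwards is $s$-step.

**Step 1: A coarse bound.** In each cell, let each user $i\le\min(n,d)$ report either zero or the $i$-th unit vector, according to an independent fair bit. All other rows are zero. Each cell lies in a forward window of user $i$ with budget at most 1. Given $r$ and the other bits, a bit therefore has posterior odds in $[e^{-1},e]$, and so has variance at least $e/(1+e)^2>2/11$. As $M\ell\ge T/2$,
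$$R\ge T\min(n,d)/11.\tag{7}$$

**Step 2: From slots to cells.** From now on, use only the windows contained in $[1,T]$. Each such window $I$ contains a cell. Let $I^\circ$ be the set of cells it contains. Then $|I|\le3\ell|I^\circ|$.

For a cell $q$, let $\epsilon_i^q$ be the minimum of $(W/s)\mathcal E/|I|$ over the requirements of user $i$ with $q\in I^\circ$, or $\infty$ if there are none. Write $\psi_{q,m}=\psi_m(\epsilon^q)$.

If $t\le T-w_{\max}$ lies in cell $q$, every window containing $t$ lies in $[1,T]$ and contains one of the cells $q-1,q,q+1$. Hence $W\bar\epsilon_t/s\ge\epsilon^{q-1}\wedge\epsilon^q\wedge\epsilon^{q+1}$, omitting cells that do not exist.

Let $\mathcal D'=\{1\}\cup\{m\in\mathcal D:m\le d/16\}$. Its largest element exceeds $d/32$, so monotonicity gives $\Psi\le32\sum_{m\in\mathcal D'}m\psi_m^2$. With Lemma 1(c),
$$\sum_{t\le T-w_{\max}}\Psi_t(s)\le9\ell\sum_q\Psi(\epsilon^q)\le288\,\ell X,\qquad X:=\sum_q\sum_{m\in\mathcal D'}m\psi_{q,m}^2.\tag{8}$$

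**Step 3: Levels.** Put $\delta=2^{-19}$. A *level* is a pair $(m,\alpha)$, where $m\in\mathcal D'$ and $\alpha\ge1/\delta$ is a power of two. Assign each pair $(q,m)$ with $\psi_{q,m}\ge2/\delta$ to the level $(m,\alpha)$ with $2\alpha\le\psi_{q,m}<4\alpha$.

An unassigned pair has $\psi_{q,m}\le(2/\delta)\min(1,n/m)$. The total contribution $X_0$ of these pairs to $X$ therefore satisfies
$$X_0\le16\,\delta^{-2}M\min(n,d).$$

Among the pairs with the same $q$ and the same product $m\alpha$, keep only the one with the least $m$. Since $m\alpha^2=(m\alpha)^2/m$, this keeps at least half of their total weight $m\alpha^2$. Let $P_{m,\alpha}$ be the set of cells kept at level $(m,\alpha)$, and let
$$\Omega_{m,\alpha}=\{q:\psi_{q,m}\ge\alpha/4\}.$$
Then
$$\sum_{m,\alpha}m\alpha^2|P_{m,\alpha}|\ge\frac{X-X_0}{32},\qquad\sum_{m,\alpha}m\alpha^2|\Omega_{m,\alpha}|\le22X.\tag{9}$$
The second inequality is a geometric sum over $\alpha\le4\psi_{q,m}$.

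**Step 4: A cover with small total budget.** Fix a level and put $\nu=\delta m\alpha$. We construct a family $\mathcal F$ of requirements such that each cell of $P_{m,\alpha}$ lies in windows of at least $2\nu$ distinct users, and the total budget $\Gamma$ of $\mathcal F$ satisfies
$$\Gamma\le24\,\delta\,mL_m|\Omega_{m,\alpha}|.\tag{10}$$

Call a requirement *cheap* if $(W/s)\mathcal E/|I|<L_m/\alpha$. Its budget is then at most $6|I^\circ|L_m/\alpha$. The number of users with a cheap window containing $q$ is $N_{\epsilon^q}(\alpha/L_m)$. The definition of $\psi_m$ gives two facts.

- If $q\in P_{m,\alpha}$, this number is at least $m\alpha$. To see this, take $b=\alpha/L_m$.
- If this number is at least $m\alpha/4$, then $q\in\Omega_{m,\alpha}$. To see this, treat $b\ge\alpha/L_m$ and $b<\alpha/L_m$ separately.

For $q\in P_{m,\alpha}$, take cheap windows of $m\alpha$ distinct users that contain $q$. Discard the $m\alpha/4$ that reach farthest left and the $m\alpha/4$ that reach farthest right. At least $m\alpha/2\ge2\nu$ remain. Every cell of a remaining window lies in all the windows of one discarded group, and so belongs to $\Omega_{m,\alpha}$.

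The cheap windows with $I^\circ\subseteq\Omega_{m,\alpha}$ therefore cover each cell of $P_{m,\alpha}$ with at least $2\nu$ distinct users. Let $\mathcal F$ be an inclusion-minimal subfamily with this property.

We claim that no cell $p$ lies in more than $4\nu$ windows of $\mathcal F$. For each user with a window of $\mathcal F$ containing $p$, take the one that reaches farthest left. Mark the $2\nu$ of these that reach farthest left, or all of them if there are fewer. Do the same on the right.

Suppose an unmarked window $I$ contains $p$, and let $q\le p$ be a cell of $I$. Either a marked window of the same user contains $q$, or $2\nu$ marked windows of distinct users do. The case $q\ge p$ is symmetric. So $I$ could be deleted, contradicting minimality. This proves the claim.

It follows that $\sum_{\mathcal F}|I^\circ|\le4\nu|\Omega_{m,\alpha}|$, which gives (10).

**Step 5: A random stream.** Let $K_m=\lfloor\sqrt{d/m}\rfloor$. For each $m\in\mathcal D'$, reserve $m$ sets of $K_m$ coordinates, with all the sets disjoint. This is possible: if $d<16$ only $m=1$ occurs, and otherwise $\sum_{m\in\mathcal D'}\sqrt{dm}<d$.

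In each cell, process its kept levels in increasing order of $\nu$. These values of $\nu$ are distinct powers of two, so the earlier levels occupy fewer than $\nu$ users. We can therefore choose $\nu$ unoccupied users whose windows in this level's family $\mathcal F$ contain the cell.

Split these users into $m$ groups of size $\delta\alpha$, one for each coordinate set reserved for $m$. Each group independently draws a vector $V$, uniform over zero and the $K_m$ unit vectors of its set. Its members report $V$ throughout the cell. All other rows are zero.

**Step 6: Information and error.** Fix a level, and condition on the vectors of all other levels. Any two choices of this level's vectors give streams that can be transformed into each other one window of $\mathcal F$ at a time. The loss between them is at most $\Gamma$. Hence the conditional mutual information between this level's vectors and $r$ is at most $\Gamma$. All the vectors are independent, so
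$$\sum_{V\text{ at this level}}\mathrm I(V;r)\le\Gamma.\tag{11}$$

Consider any guess of $V$ from $r$, with error probability $p_e$. If $p_e\le1/10$, Fano's inequality gives
$$\mathrm I(V;r)\ge0.9\ln(K_m+1)-0.326\ge0.42\ln(K_m+1)\ge L_m/10.$$
The last step uses $\ln(K_m+1)\ge\max\{\ln2,\frac12\ln(d/m)\}$, which implies $\ln(K_m+1)\ge L_m/4$. In all cases, then,
$$p_e\ge\frac1{10}-\frac{\mathrm I(V;r)}{L_m}.$$

At each slot of the cell, the true count on the group's coordinates is $\delta\alpha V$. Its possible values are at least $\delta\alpha$ apart. Guess $V$ by rounding $r_t$ to the nearest of them. A wrong guess implies squared error at least $(\delta\alpha)^2/4$ on those coordinates.

Different groups occupy disjoint sets of slot–coordinate pairs, so their errors add. By (10), (11) and then (9),
$$\begin{aligned}
R&\ge\frac{\ell\delta^2}4\sum_{m,\alpha}m\alpha^2\Big(\frac{|P_{m,\alpha}|}{10}-24\delta|\Omega_{m,\alpha}|\Big)\\
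&\ge\frac{\ell\delta^2}4\Big(\frac{X-X_0}{320}-528\,\delta X\Big)\\
&\ge\frac{\delta^2}{2560}\,\ell X-\frac{T\min(n,d)}{80}.
\end{aligned}$$
By (7), the subtracted term is at most $R$. Thus $R\ge\delta^2\ell X/5120$, and (8) completes the proof of Theorem 3. ∎
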